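\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
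\newcommand{\zv}{\mathbf{z}}

\title{\LARGE\bf Sharp Almost Sure Last-Iterate Bounds for Stochastic Gradient\\ Methods with Clipping and Unbounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent with clipping and additive noise (SGD-CN) drives the gradient to zero almost surely (a.s.) when the clipping threshold $q$ exceeds a uniform bound on the gradient noise. If the noise only has variance $\sigma^2$, the best iterate has a known error floor of order $\min\{\sigma,\sigma^2/q\}$. In this work, we determine the floor of the last iterate. For smooth convex objectives in dimension $d$ with condition number $\kappa\le\infty$, the worst-case value of $\limsup_t\|\nabla f(\xv_t)\|$ is given by the same expression with $\sigma^2$ multiplied by $\min\{\sqrt{1+\log\kappa},e^{\Theta(d)}\}$. For nonconvex objectives it is infinite, and we find exactly how fast the threshold must grow to restore convergence. The upper bounds cover heavy-tailed noise and the heavy-ball and Nesterov variants. They rest on a potential function for gradient descent with persistent errors. The same potential shows that the last iterate of plain SGD with geometrically decaying steps makes the gradient of a convex function small with nearly optimal dependence on the noise.
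\end{abstract}

\section{Introduction}

Clipping a stochastic gradient and adding Gaussian noise is the basic step of private training \cite{abadi}, and clipping alone is the usual protection against heavy-tailed gradients. Mukherjee and Liu \cite{ml} recently studied individual trajectories of this method and of its momentum variants. They proved that $\nabla f(\xv_t)\to0$ a.s.\ if the gradient noise is uniformly bounded by a number smaller than the threshold $q$. They left open what happens under weaker noise assumptions, and how the outcome depends on the threshold and the two noise levels.

Without the uniform bound, clipping creates a bias that persists at stationary points \cite{chen}. Koloskova, Hendrikx and Stich \cite{khs} showed that, for noise of variance $\sigma^2$, the gradient norm can be brought down to order $\min\{\sigma,\sigma^2/q\}$, and in general no further. This guarantees that some iterates are good, but not that the trajectory stays good. While the gradient is small, the bias can push the iterates uphill, and the accumulated height may later produce a much larger gradient.

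Earlier results give limited control of this effect. For strongly convex objectives, a bias of size $\delta$ leaves an objective gap of order $\delta^2/\mu$ \cite{as}, which bounds the gradient by $\sqrt\kappa\,\delta$. The asymptotic bounds of \cite{td} assume bounded iterates and have constants that depend on the objective. The fixed-threshold limit theorem in \cite{suv} assumes a locally stable zero of the mean clipped gradient. Finite-time last-iterate guarantees for clipped methods appear in \cite{zliu,jiang}. In particular, \cite{jiang} bounds the objective gap by $O(T^{-(p-1)/p})$ for noise with a $p$-th moment, which gives half of that exponent for the gradient norm. For unbiased gradients, nearly optimal gradient-norm complexity was obtained by recursive regularization \cite{az,foster}.

In this work, we assume only a $p$-th noise moment bounded by $\sigma^p$, with $p\in[1,2]$. Define
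\begin{equation}\label{eq:B}
B_q(\Lambda):=\min\left\{\Lambda^{1/p}\sigma,\ \Lambda\sigma^p/q^{p-1}\right\},
\end{equation}
so that $B_q(1)$ is the floor of \cite{khs} when $p=2$. For convex objectives and every threshold, we prove that the worst-case a.s.\ value of $\limsup_t\|\nabla f(\xv_t)\|$ is of order
\[
B_q\left(\min\left\{\sqrt{1+\log\kappa},\ e^{\Theta(d)}\right\}\right)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). Thus $\sqrt\kappa$ improves to $\sqrt{\log\kappa}$. The floor remains finite without strong convexity, a minimizer or bounded iterates, and its exponential dependence on $d$ is then unavoidable. For $p>1$, arbitrarily slow growth of the threshold gives exact convergence on convex problems. On nonconvex problems, the necessary and sufficient condition is $\sum_t\alpha_tq_t^{2-2p}<\infty$ (Theorem~\ref{thm:nonconvex}). We also prove a finite-time bound that is explicit in the threshold and both noise levels (Theorem~\ref{thm:finite}). For plain SGD, it needs one logarithmic factor fewer in the noise term than the method of \cite{foster}.

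\section{Preliminaries and Assumptions}

\textbf{Problem statement:} We minimize $f:\Rb^d\to\Rb$ using stochastic gradients $\gv_t=\nabla f(\xv_t;\xi_t)$, and we ask how large $\|\nabla f(\xv_t)\|$ can be at late times. The initial point $\xv_1$ is deterministic. We write $\mathcal F_t$ for the history before $\gv_t$ is drawn and $\Eb_t$ for expectation given $\mathcal F_t$.

\begin{definition}[Methods with clipping and noise]
Let $\clip_q(\gv):=q\gv/\max\{q,\|\gv\|\}$. For thresholds $q_t>0$, set
\[
\gv_t^{CN}:=\clip_{q_t}(\gv_t)+q_t\zeta_t,
\]
where $\zeta_t\sim\mathcal N(0,\sigma_{CN}^2I)$ is independent of $(\mathcal F_t,\gv_t)$ and $\sigma_{CN}\ge0$. For step sizes $\alpha_t>0$ and $\beta\in[0,1)$, the heavy-ball method SHB-CN is
\[
\xv_{t+1}=\xv_t-\alpha_t\gv_t^{CN}+\beta(\xv_t-\xv_{t-1}),\quad \xv_0=\xv_1.
\]
The Nesterov method SNAG-CN starts from $\tilde\xv_1=\xv_1$ and sets
\begin{align*}
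\tilde\xv_{t+1}&=\xv_t-\alpha_t\gv_t^{CN},\\
\xv_{t+1}&=\tilde\xv_{t+1}+\beta(\tilde\xv_{t+1}-\tilde\xv_t).
\end{align*}
SGD-CN is the case $\beta=0$ of either method.
\end{definition}

\begin{assumption}[$L$-smoothness]\label{as:smooth}
$\nabla f$ is $L$-Lipschitz and $f^*:=\inf f>-\infty$.
\end{assumption}

\begin{assumption}[Convexity]\label{as:convex}
$f-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\in[0,L]$. We put $\kappa:=L/\mu\in[1,\infty]$.
\end{assumption}

\begin{assumption}[Moment bound]\label{as:noise}
For some $p\in[1,2]$ and $\sigma>0$,
\[
\Eb_t\gv_t=\nabla f(\xv_t),\qquad \Eb_t\|\gv_t-\nabla f(\xv_t)\|^p\le\sigma^p.
\]
\end{assumption}

The asymptotic results use the conditions
\begin{equation}\label{eq:steps}
\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2q_t^2<\infty.
\end{equation}
For a constant threshold, these are the conditions of the last-iterate theorem in \cite{ml}.

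We use the following standard facts \cite{nesterov}. Assumption~\ref{as:smooth} gives $\|\nabla f\|^2\le2L(f-f^*)$. Adding Assumption~\ref{as:convex} gives $\|\nabla f\|^2\ge2\mu(f-f^*)$, nonexpansiveness of $\xv\mapsto\xv-a\nabla f(\xv)$ for $0\le a\le1/L$, and
\begin{align}
f(\yv)\ge{}&f(\yv')+\ip{\nabla f(\yv')}{\yv-\yv'}\notag\\
&+\tfrac1{2L}\|\nabla f(\yv)-\nabla f(\yv')\|^2.\label{eq:coco}
\end{align}

\section{Background and Lemmas on Clipped Gradients}

We need the Robbins--Siegmund theorem in the following form.

\begin{proposition}[\cite{rs}]\label{prop:rs}
Let $X_t,Y_t,Z_t$ be nonnegative and adapted, with $\Eb_tY_{t+1}\le Y_t-X_t+Z_t$ and $\sum_tZ_t<\infty$ a.s. Then, a.s., $Y_t$ has a finite limit and $\sum_tX_t<\infty$.
\end{proposition}

The next two lemmas describe the possible means of a clipped gradient. Estimates like the first are well known when the true gradient is at most $q/2$ \cite{sadiev}. Separating a scalar factor removes that restriction.

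\begin{lemma}[Size of the bias]\label{lem:bias}
Let $\Eb\gv=\rv$, $\Eb\|\gv-\rv\|^p\le\sigma^p$ and $M:=\max\{q,\|\rv\|\}$. Then $\Eb\clip_q(\gv)=\lambda(\rv-\bv)$ for some $\lambda$ and $\bv$ with
\[
\frac q{3M}\le\lambda\le1,\qquad\|\bv\|\le\frac{32\sigma^p}{M^{p-1}}.
\]
\end{lemma}

\begin{proof}
If $M\le4\sigma$, take $\lambda=q/M$. Then $\|\bv\|\le2M\le32\sigma^p/M^{p-1}$.

Otherwise, put $\nv=\gv-\rv$, $U=2\|\nv\|/M$, $A=\{U\le1\}$ and $w=q/\max\{q,\|\gv\|\}$. Markov's inequality gives $\Pb(A)\ge1/2$. On $A$ we have $w\ge2q/(3M)$ and $|w-q/M|\le2q\|\nv\|/M^2$. Take $\lambda=\Eb[w1_A]\in[q/(3M),1]$. Since $\Eb\nv=0$,
\begin{align*}
\Eb\clip_q(\gv)-\lambda\rv={}&\Eb[(w-q/M)\nv1_A]\\
&+\Eb[(\clip_q(\gv)-q\nv/M)1_{A^c}].
\end{align*}
The norm of the right side is at most
\[
q\,\Eb\left[\tfrac12U^21_A+(1+\tfrac12U)1_{A^c}\right]\le\tfrac32q\,\Eb U^p\le\frac{6q\sigma^p}{M^p}.
\]
Dividing by $\lambda$ proves the claim.
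\end{proof}

The converse uses a rare large outcome, as do the examples in \cite{chen,khs}.

\begin{lemma}[Every small bias occurs]\label{lem:realize}
Let $R\ge\max\{q,\sigma,\|\rv\|\}$ and $\|\bv\|\le\sigma^p/(64R^{p-1})$. There is a random vector $\gv$ with at most two values such that $\Eb\gv=\rv$, $\Eb\|\gv-\rv\|^p\le\sigma^p$ and
\[
\Eb\clip_q(\gv)=\lambda(\rv-\bv),\qquad q/(2R)\le\lambda\le1.
\]
Its values and their probabilities are Borel in $(\rv,\bv)$.
\end{lemma}

\begin{proof}
If $\bv=0$, take $\gv=\rv$. Otherwise let $\ev=\bv/\|\bv\|$, $H=16R$ and $0\le\pi\le\pi_0:=\frac12(\sigma/H)^p\le\frac1{32}$. Let $\gv$ equal $\rv+(1-\pi)H\ev$ with probability $\pi$, and $\rv-\pi H\ev$ otherwise. Its mean is $\rv$, and its centered $p$-th moment is at most $2\pi H^p\le\sigma^p$.

Clipping multiplies the two values by factors $w_1\le q/(14R)$ and $w_2\ge2q/(3R)$. Put $\lambda=\pi w_1+(1-\pi)w_2\in[q/(2R),w_2]$. Then $\Eb\clip_q(\gv)=\lambda(\rv-\theta(\pi)\ev)$, where
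\[
\theta(\pi)=\pi(1-\pi)H(w_2-w_1)/\lambda.
\]
This function is continuous, with $\theta(0)=0$ and $\theta(\pi_0)\ge\pi_0H/2\ge\|\bv\|$. Choose the smallest $\pi$ with $\theta(\pi)=\|\bv\|$.
\end{proof}

Write $\hv_t:=\Eb_t\gv_t^{CN}$ and $\uv_t:=\gv_t^{CN}-\hv_t$. Then $\|\hv_t\|\le q_t$ and
\begin{equation}\label{eq:second}
\Eb_t\|\uv_t\|^2\le\Eb_t\|\gv_t^{CN}\|^2\le q_t^2(1+d\sigma_{CN}^2).
\end{equation}
Applied conditionally, Lemma~\ref{lem:bias} gives adapted $\lambda_t,\bv_t$ with $\hv_t=\lambda_t(\nabla f(\xv_t)-\bv_t)$.

We treat momentum by the change of variables in \cite{ly,ml}. Let $\vv_t=\xv_t-\xv_{t-1}$ for SHB-CN and $\vv_t=\xv_t-\tilde\xv_t$ for SNAG-CN. With $\zv_t=\xv_t+\frac\beta{1-\beta}\vv_t$ and $\alpha_t'=\alpha_t/(1-\beta)$, both methods satisfy
\begin{align*}
\zv_{t+1}&=\zv_t-\alpha_t'\gv_t^{CN},\\
\|\vv_{t+1}\|&\le\beta\|\vv_t\|+\alpha_t\|\gv_t^{CN}\|.
\end{align*}
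Since $\vv_1=0$, Young's convolution inequality gives
\begin{equation}\label{eq:zx}
\Eb\sum_t\|\zv_t-\xv_t\|^2\le\frac{1+d\sigma_{CN}^2}{(1-\beta)^4}\sum_t\alpha_t^2q_t^2.
\end{equation}

\begin{lemma}[Pathwise reduction]\label{lem:reduce}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:noise} and \eqref{eq:steps} hold, and that $\inf_tq_t>0$. For each of the three methods, there is a sequence with
\begin{equation}\label{eq:igd}
\yv_{t+1}=\yv_t-a_t(\nabla f(\yv_t)-\cv_t)
\end{equation}
and $a_t=\alpha_t'\lambda_t\to0$ such that, a.s., $\yv_t-\xv_t\to0$, $\yv_{t+1}-\yv_t\to0$ and
\[
\|\cv_t-\bv_t\|=o(1)\,(1+\|\nabla f(\yv_t)\|).
\]
\end{lemma}

\begin{proof}
Set $\nv_1=0$ and $\nv_{t+1}=(1-\alpha_t')\nv_t+\alpha_t'\uv_t$. For large $t$,
\[
\Eb_t\|\nv_{t+1}\|^2\le(1-\alpha_t')\|\nv_t\|^2+O(\alpha_t^2q_t^2).
\]
Proposition~\ref{prop:rs} and $\sum_t\alpha_t'=\infty$ give $\nv_t\to0$ a.s. Let $\yv_t=\zv_t+\nv_t$. Then $\yv_t-\xv_t\to0$ by \eqref{eq:zx}, and $\yv_{t+1}-\yv_t=-\alpha_t'(\hv_t+\nv_t)\to0$. This recursion is \eqref{eq:igd} with
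\[
\cv_t=\bv_t+\nabla f(\yv_t)-\nabla f(\xv_t)-\nv_t/\lambda_t.
\]
The last claim follows from $1/\lambda_t\le3(1+\|\nabla f(\xv_t)\|/q_t)$.
\end{proof}

\section{Convergence Rate Analysis}

Assumptions~\ref{as:smooth} and~\ref{as:convex} hold throughout this section, and $\mu=0$ is allowed.

\subsection{Gradient Descent with Errors}

Consider any sequence \eqref{eq:igd} with $0<a_t\le1/L$ for $1\le t\le T$. Define the remaining time and the relative step by
\begin{equation}\label{eq:s}
s_t:=\frac1L+\sum_{i=t}^Ta_i,\qquad\rho_t:=\frac{a_t}{s_t}\le\frac12.
\end{equation}
Since $\rho_t\le\log(s_t/s_{t+1})$, we have $\sum_t\rho_t\le\log(Ls_1)$. For an anchor $\wv\in\Rb^d$, our potential is
\[
\Phi_t(\wv):=\frac{f(\yv_t)-f(\wv)}{s_t}-\frac{\|\yv_t-\wv\|^2}{2s_t^2}.
\]
Weighting by the remaining time is familiar from last-iterate bounds on objective values \cite{sz}. Here it will control the gradient. Put
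\begin{gather*}
\rv_t:=\nabla f(\yv_t),\qquad\mv_t:=(\yv_t-\wv)/s_t,\\
\gamma_t:=\ip{\rv_t}{\mv_t}-(f(\yv_t)-f(\wv))/s_t.
\end{gather*}
Convexity gives $\gamma_t\ge0$, and
\begin{equation}\label{eq:identity}
2\Phi_t(\wv)=\|\rv_t\|^2-\|\rv_t-\mv_t\|^2-2\gamma_t\le\|\rv_t\|^2.
\end{equation}
For $\wv^*:=\yv_{T+1}-\rv_{T+1}/(2L)$, smoothness gives $f(\yv_{T+1})-f(\wv^*)\ge\frac3{8L}\|\rv_{T+1}\|^2$. Hence
\begin{equation}\label{eq:terminal}
\Phi_{T+1}(\wv^*)\ge\tfrac14\|\rv_{T+1}\|^2.
\end{equation}

\begin{lemma}[Potential inequality]\label{lem:potential}
For every anchor $\wv$ and $t\le T$,
\begin{align*}
\Phi_{t+1}(\wv)-\Phi_t(\wv)\le\rho_t\big(&\|\cv_t\|^2-\gamma_{t+1}\\
&-\tfrac12\|\rv_{t+1}-\mv_{t+1}-\cv_t\|^2\big).
\end{align*}
\end{lemma}

\begin{proof}
Omit the index $t$ and use a prime for $t+1$. Let $F=f(\yv)-f(\wv)$, $\mathbf A=\rv'-\rv$ and $\mathbf B=\rv-\cv-\mv'$. By \eqref{eq:coco} and $a\le1/L$,
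\[
F'-F\le-a\ip{\rv'}{\rv-\cv}-\tfrac a2\|\mathbf A\|^2.
\]
Using $F'/s'=\ip{\rv'}{\mv'}-\gamma'$, we obtain
\begin{align*}
\frac{F'}{s'}-\frac Fs&=\frac{F'-F}s+\rho\frac{F'}{s'}\\
&\le-\rho\left(\ip{\rv'}{\mathbf B}+\tfrac12\|\mathbf A\|^2+\gamma'\right).
\end{align*}
Next, $\mv=\mv'+\rho\mathbf B$ and $\rho\le1/2$, so
\[
\tfrac12\|\mv\|^2-\tfrac12\|\mv'\|^2\le\rho\left(\ip{\mv'}{\mathbf B}+\tfrac14\|\mathbf B\|^2\right).
\]
Add the two inequalities and use $\rv'-\mv'=\mathbf A+\mathbf B+\cv$. This gives
\begin{align*}
\frac{\Phi'-\Phi}\rho+\gamma'&\le-\ip{\mathbf A+\cv}{\mathbf B}-\tfrac34\|\mathbf B\|^2-\tfrac12\|\mathbf A\|^2\\
&=\|\cv\|^2-\tfrac12\|\mathbf A+\mathbf B\|^2-\|\cv+\tfrac12\mathbf B\|^2.
\end{align*}
Dropping the last term proves the lemma.
\end{proof}

\begin{theorem}[Accumulation of gradient errors]\label{thm:det}
If $\|\cv_t\|\le\delta$ for all $t\le T$, then
\begin{align}
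\|\rv_{T+1}\|^2&\le2\|\rv_1\|^2+4\delta^2\log\Big(1+L\sum_{t=1}^Ta_t\Big),\label{eq:log}\\
\|\rv_{T+1}\|&\le2\cdot10^{5d}\max\{\|\rv_1\|,\delta\}.\label{eq:dim}
\end{align}
\end{theorem}

\begin{proof}
Use the anchor $\wv^*$ throughout. Summing Lemma~\ref{lem:potential} and applying \eqref{eq:identity} and \eqref{eq:terminal} proves \eqref{eq:log}.

For \eqref{eq:dim}, we show that each tenfold increase of the gradient requires a new direction. The case $\max\{\|\rv_1\|,\delta\}=0$ follows from \eqref{eq:log}. Otherwise, rescale $f$, the errors and the steps so that this maximum is $1$. Let $N=5d$ and suppose that $\|\rv_{T+1}\|>2\cdot10^N$.

For $1\le j\le N$, let $t_j$ be the first index with $2\Phi_t\ge100^j$. It exists by \eqref{eq:terminal}. We have $2\Phi_1\le1$, and one step raises $2\Phi_t$ by at most $1$. Hence $1<t_1<\dots<t_N$. The potential increases on the step leading to $t=t_j$, so Lemma~\ref{lem:potential} forces
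\begin{equation}\label{eq:tight}
\gamma_t\le1,\qquad\|\rv_t-\mv_t\|\le1+\sqrt2\le3.
\end{equation}
By \eqref{eq:identity}, $100^j\le\|\rv_{t_j}\|^2\le100^j+12$.

Take $t=t_i$ and $k=t_j$ with $i<j$. Convexity at $\yv_k$ gives
\[
f(\yv_t)-f(\wv^*)\ge\ip{\rv_k}{\yv_t-\wv^*}-s_k\gamma_k.
\]
Dividing by $s_t\ge s_k$ yields $\ip{\rv_k}{\mv_t}\le\ip{\rv_t}{\mv_t}+1$. By \eqref{eq:tight},
\[
\ip{\rv_k}{\rv_t}\le\|\rv_t\|^2+3\|\rv_t\|+1+3\|\rv_k\|.
\]
The Gram matrix $G$ of the unit vectors $\rv_{t_j}/\|\rv_{t_j}\|$ therefore satisfies
\[
G_{ij}\le2\cdot10^{i-j}+3\cdot10^{-i}\qquad(i<j).
\]
Its positive entries sum to at most $N+2(\frac29N+\frac13N)=\frac{19}9N$. The sum of all its entries is nonnegative, so $\sum_{i,j}|G_{ij}|\le\frac{38}9N$. Since $G$ has rank at most $d$ and $|G_{ij}|\le1$, the Cauchy--Schwarz inequality for its eigenvalues gives
\[
N^2=(\operatorname{tr}G)^2\le d\sum_{i,j}G_{ij}^2\le\tfrac{38}9dN.
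\]
This contradicts $N=5d$.
\end{proof}

\subsection{Stochastic Gradient Descent}

Treating mean-zero noise as an error $\cv_t$ would ignore its cancellations. We instead apply the potential to an auxiliary trajectory that is steered toward the stochastic one. Spreading a displacement over the remaining steps in this way is an idea from privacy amplification by iteration \cite{fmtt}.

\begin{theorem}[Finite-time bound for SGD-CN]\label{thm:finite}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:noise} hold and that $f$ has a minimizer $\xv^*$, and let $D=\|\xv_1-\xv^*\|$. Run SGD-CN with $q_t=q$ and $\alpha_t\le1/L$. Define $s_t,\rho_t$ by \eqref{eq:s} with $a_t=\alpha_t$, and put
\[
\delta:=2\sigma^pq^{1-p},\qquad\nu^2:=2\sigma^pq^{2-p}+dq^2\sigma_{CN}^2.
\]
Let $A$ be the event that $\|\nabla f(\xv_t)\|\le q/2$ for all $t\le T$. Then
\begin{align}
\Eb\big[\|\nabla f(\xv_{T+1})\|^21_A\big]\le{}&\frac{17D^2}{s_1^2}+68\delta^2\log(Ls_1)\notag\\
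&+68\nu^2\sum_{t=1}^T\rho_t^2,\label{eq:finite}
\end{align}
and
\begin{equation}\label{eq:exit}
\Pb(A^c)\le\frac4{q^2}\Big(L^2D^2+\sum_{t=1}^T(L\alpha_t\delta^2+L^2\alpha_t^2\nu^2)\Big).
\end{equation}
For $p=2$ and SGD without clipping or added noise, \eqref{eq:finite} holds with $\delta=0$, $\nu=\sigma$ and no indicator.
\end{theorem}

\begin{proof}
Write $\nv=\gv_t-\nabla f(\xv_t)$. If $\|\nabla f(\xv_t)\|\le q/2$, then
\begin{align*}
\|\clip_q(\gv_t)-\gv_t\|&\le\|\nv\|1_{\{\|\nv\|>q/2\}},\\
\|\clip_q(\gv_t)-\nabla f(\xv_t)\|&\le\min\{\|\nv\|,2q\}.
\end{align*}
With $\hat\bv_t:=\nabla f(\xv_t)-\hv_t$, this gives the standard bounds
\begin{equation}\label{eq:bv}
\|\hat\bv_t\|\le\delta,\qquad\Eb_t\|\uv_t\|^2\le\nu^2.
\end{equation}

Define an adapted sequence by \eqref{eq:igd}, with $\yv_1=\xv^*$, $a_t=\alpha_t$ and $\cv_t=(2-\rho_t)\tilde\ev_t$, where
\[
\ev_t:=\frac{\xv_t-\yv_t}{s_t},\quad\tilde\ev_t:=\ev_t-\rho_t(\nabla f(\xv_t)-\nabla f(\yv_t)).
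\]
Nonexpansiveness gives $\|\tilde\ev_t\|\le\|\ev_t\|$, so $\|\cv_t\|\le2\|\ev_t\|$. Since $s_{t+1}=(1-\rho_t)s_t$,
\[
\ev_{t+1}=(1-\rho_t)\tilde\ev_t+\frac{\rho_t}{1-\rho_t}(\hat\bv_t-\uv_t).
\]
When \eqref{eq:bv} holds, convexity of the squared norm yields
\[
\Eb_t\|\ev_{t+1}\|^2\le(1-\rho_t)\|\ev_t\|^2+4\rho_t\delta^2+4\rho_t^2\nu^2.
\]

Let $\bar\Phi_t:=\sup_\wv\Phi_t(\wv)\ge0$, and define the energy $Y_t:=\bar\Phi_t+4\|\ev_t\|^2$. Lemma~\ref{lem:potential} gives $\bar\Phi_{t+1}\le\bar\Phi_t+4\rho_t\|\ev_t\|^2$. Let $\tau$ be the first index with $\|\nabla f(\xv_\tau)\|>q/2$. On $\{t<\tau\}$,
\[
\Eb_tY_{t+1}\le Y_t+16\rho_t\delta^2+16\rho_t^2\nu^2.
\]
By \eqref{eq:identity}, $\bar\Phi_1=0$. As $Y_t\ge0$, summation gives
\[
\Eb[Y_{T+1}1_A]\le\frac{4D^2}{s_1^2}+16\sum_{t=1}^T(\rho_t\delta^2+\rho_t^2\nu^2).
\]
By \eqref{eq:terminal} and $s_{T+1}=1/L$,
\[
\|\nabla f(\xv_{T+1})\|^2\le\big(2\bar\Phi_{T+1}^{1/2}+\|\ev_{T+1}\|\big)^2\le\tfrac{17}4Y_{T+1}.
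\]
This proves \eqref{eq:finite}. For plain SGD, \eqref{eq:bv} always holds, so no stopping is needed.

Finally, on $\{t<\tau\}$ smoothness gives
\[
\Eb_tf(\xv_{t+1})\le f(\xv_t)+\tfrac12\alpha_t\delta^2+\tfrac L2\alpha_t^2\nu^2.
\]
We have $f(\xv_1)-f^*\le LD^2/2$, and $f(\xv_\tau)-f^*\ge q^2/(8L)$ on $A^c$. Markov's inequality at time $\min\{\tau,T\}$ proves \eqref{eq:exit}.
\end{proof}

\begin{corollary}[Geometric step sizes]\label{cor:geometric}
In the setting of Theorem~\ref{thm:finite}, let $K\ge2$, $T\ge K\log K$, $\rho=1-K^{-1/T}$ and $\alpha_t=\rho K(1-\rho)^{t-1}/L$.

(i) Let $p=2$ and $0<\epsilon\le LD$. With $K=6LD/\epsilon$, plain SGD achieves $\Eb\|\nabla f(\xv_{T+1})\|^2\le\epsilon^2$ for
\[
T=O\left(K\log K+\sigma^2\epsilon^{-2}\log^2K\right).
\]

(ii) Let $\sigma_{CN}=0$, $K=\sqrt T$ and $q=\sigma(T/\log T)^{1/p}$. Then $\Pb(A)\to1$ as $T\to\infty$, and the left side of \eqref{eq:finite} is
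\[
O\left(\frac{L^2D^2}T+\sigma^2\Big(\frac{\log T}T\Big)^{2-2/p}\log T\right).
\]
\end{corollary}

\begin{proof}
Here $s_1=K/L$, $\rho_t=\rho\le(\log K)/T$ and $\alpha_t\le1/L$. Substitute these values into \eqref{eq:finite}. In (ii), \eqref{eq:exit} gives $\Pb(A^c)=O(L^2D^2/q^2+T^{-1/2}\log T)$.
\end{proof}

\begin{remark}
The noise term in \cite{foster} is $O(\sigma^2\epsilon^{-2}\log^3K)$, with a lower bound of $\Omega(\sigma^2\epsilon^{-2}\log K)$. The deterministic term there is accelerated, whereas ours is not. Geometric decay was shown to be nearly optimal for the last iterate in least squares in \cite{ge}.
\end{remark}

\section{Last-Iterate Convergence Analysis}

\subsection{Convex Objectives}

We apply Theorem~\ref{thm:det} to each excursion of the gradient above the level of the bias.

\begin{theorem}[Last-iterate floor]\label{thm:upper}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:noise} and \eqref{eq:steps} hold, and that $q_t\ge q>0$ for all large $t$. Let
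\[
\Lambda^*:=\min\left\{\sqrt{1+\log\kappa},\ 10^{10d}\right\}.
\]
Then SGD-CN, SHB-CN and SNAG-CN satisfy
\[
\limsup_{t\to\infty}\|\nabla f(\xv_t)\|\le264\,B_q(\Lambda^*)\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Fix a path on which Lemma~\ref{lem:reduce} holds. It suffices to bound the upper limit of $r_t:=\|\nabla f(\yv_t)\|$. Fix $\Lambda\in[1,\infty)$, and put $B=B_q(\Lambda)$ and $\ell=66B$. By \eqref{eq:B}, $B\max\{q,B\}^{p-1}\ge\Lambda\sigma^p$. For large $t$ with $r_t\ge\ell$ we have $\|\nabla f(\xv_t)\|\ge B$, so Lemmas~\ref{lem:bias} and~\ref{lem:reduce} give
\begin{equation}\label{eq:c}
\|\cv_t\|\le32B/\Lambda+o(1)(1+r_t)\le r_t/2.
\end{equation}
Since $a_t\le1/L$ eventually, at such times
\begin{align}
f(\yv_{t+1})&\le f(\yv_t)-\tfrac12a_t(r_t^2-\|\cv_t\|^2)\notag\\
&\le f(\yv_t)-\tfrac38a_tr_t^2.\label{eq:descent}
\end{align}
At the same times, $\lambda_t\ge1/(3+6r_t/q)$, so $a_tr_t^2\ge\alpha_t\ell^2/(3+6\ell/q)$. As $f$ is bounded below and $\sum_t\alpha_t=\infty$, we have $r_t<\ell$ infinitely often.

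Suppose that $\limsup_tr_t>M$ for some finite $M>2\ell$. Since $r_{t+1}-r_t\to0$, there are arbitrarily late indices $k<m$ with
\[
r_k\le2\ell,\qquad r_m>M,\qquad\ell\le r_t\le M\quad(k\le t<m).
\]
On a sufficiently late such interval, \eqref{eq:c} gives $\|\cv_t\|\le\delta:=33B/\Lambda$.

First take $\Lambda=1$. Then \eqref{eq:dim} gives $M\le4\cdot10^{5d}\ell$. Because $p\le2$, it follows that
\[
\limsup_tr_t\le264\cdot10^{5d}B_q(1)\le264\,B_q(10^{10d}).
\]

If $\mu>0$, take $\Lambda=\sqrt{1+\log\kappa}$ instead. We have $f(\yv_k)-f^*\le2\ell^2/\mu$, so \eqref{eq:descent} implies $\sum_{t=k}^{m-1}a_t\le6/\mu$. By \eqref{eq:log} and $\log(1+6\kappa)\le2\Lambda^2$,
\[
M^2\le8\ell^2+8\delta^2\Lambda^2\le(264B)^2.
\]
The two bounds together prove the theorem.
\end{proof}

\begin{corollary}[Exact convergence]\label{cor:exact}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:noise} and \eqref{eq:steps} hold with $p>1$. If $q_t\to\infty$, then $\nabla f(\xv_t)\to0$ a.s.\ for all three methods.
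\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} for every positive integer $q$. Since $\Lambda^*$ is finite, $B_q(\Lambda^*)\to0$.
\end{proof}

\subsection{A Matching Lower Bound}

We construct a convex function with many invariant rays of increasing slope. A small bias will move the trajectory from each ray to the next. To fit the rays into few dimensions, we use Assouad's theorem \cite{assouad}: if $(X,\varrho)$ is a doubling metric space, then $(X,\sqrt\varrho)$ has a bi-Lipschitz embedding into a finite-dimensional Euclidean space. We only need it for a circle.

\begin{lemma}\label{lem:chain}
There is an absolute constant $C_0\ge1$ such that, for each $n\ge1$, a Euclidean space of dimension at most $C_0(1+\log n)$ contains vectors $\kv_0,\dots,\kv_n$ with
\begin{gather*}
\|\kv_j\|^2=j,\qquad\|\kv_j-\kv_{j-1}\|\le C_0,\\
\ip{\kv_i}{\kv_j}\le\min\{i,j\}.
\end{gather*}
\end{lemma}

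\begin{proof}
Apply Assouad's theorem to $\Rb/4\mathbb Z$ and compose with inverse stereographic projection, which is bi-Lipschitz on bounded sets. This gives a $4$-periodic curve $\psi$ of unit vectors in a fixed dimension, and constants $c,C>0$, such that
\[
2c|\tau-\tau'|\le\|\psi(\tau)-\psi(\tau')\|^2\le C|\tau-\tau'|
\]
for $|\tau-\tau'|\le2$. In that range, $\ip{\psi(\tau)}{\psi(\tau')}\le e^{-c|\tau-\tau'|}$.

Let $\ev_0,\ev_1,\dots$ be orthonormal. For integers $i\ge0$ and $\theta\in[0,1]$, put
\[
\omega(i+\theta)=\cos(\pi\theta/2)\,\ev_i+\sin(\pi\theta/2)\,\ev_{i+1}.
\]
The inner product $\ip{\omega(\tau)}{\omega(\tau')}$ lies in $[0,1]$ and vanishes for $|\tau-\tau'|\ge2$. Hence the unit vectors $E(\tau)=\omega(\tau)\otimes\psi(\tau)$ satisfy, for all $\tau,\tau'\ge0$,
\begin{align*}
\ip{E(\tau)}{E(\tau')}&\le e^{-c|\tau-\tau'|},\\
\|E(\tau)-E(\tau')\|&\le C'\sqrt{|\tau-\tau'|}.
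\end{align*}
Set $\kv_0=0$ and $\kv_j=\sqrt j\,E((\log j)/(2c))$. For $1\le i\le j$ we get $\ip{\kv_i}{\kv_j}\le\sqrt{ij}\sqrt{i/j}=i$. Also $\|\kv_{j+1}-\kv_j\|\le1+C'/\sqrt{2c}$. At most $2+(\log n)/(2c)$ of the vectors $\ev_i$ are used, which bounds the dimension.
\end{proof}

\begin{lemma}[A loop driven by a small bias]\label{lem:loop}
Let $n\ge1$, $d\ge C_0(1+\log n)+2$ and $V>0$. There are a $1$-strongly convex, $(2^n+1)$-smooth $f:\Rb^d\to\Rb$ and a smooth embedding $\bar\xv:\Rb/P\mathbb Z\to\Rb^d$, with image $\Gamma$, such that
\begin{enumerate}
\item $\bar\bv:=\dot{\bar\xv}+\nabla f(\bar\xv)$ satisfies $\|\bar\bv\|\le V/\sqrt n$;
\item $V/(12C_0)\le\max_\Gamma\|\nabla f\|\le V$;
\item $\|\nabla f(\xv)\|\le3V$ whenever $\dist(\xv,\Gamma)\le2V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Place the vectors of Lemma~\ref{lem:chain} in $\Rb^{d-2}\times\{0\}$. Let $\eta=V/(6C_0\sqrt n)$, let $\mathcal K$ be the convex hull of the points $\eta\kv_j$, and define
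\[
f(\xv)=\tfrac12\|\xv\|^2+\max_{\kv\in\mathcal K}\left\{\ip\kv\xv-2^{-n-1}\|\kv\|^2\right\}.
\]
Then $\nabla f(\xv)=\xv+\operatorname{proj}_{\mathcal K}(2^n\xv)$. This gives the stated convexity and smoothness, together with $\nabla f(0)=0$ and
\begin{equation}\label{eq:growth}
\|\nabla f(\xv)\|\le\|\xv\|+\eta\sqrt n.
\end{equation}
Since $\ip{\kv_i-\kv_j}{\kv_j}\le0$ for all $i$,
\[
\nabla f(s\eta\kv_j)=(1+s)\eta\kv_j\qquad(s\ge2^{-n}).
\]
For $1\le j\le n$, the gradient flow thus runs along a ray from $2^{1-j}\eta\kv_j$ to $2^{-j}\eta\kv_j$, taking a time between $2^{-j-1}$ and $2^{-j}$.

A path can be steered onto a gradient-flow trajectory $\yv:[0,\theta]\to\Rb^d$ by solving
\[
\dot\xv=-\nabla f(\xv)+\bv,\qquad\bv(\tau)=\frac{\yv(\tau)-\xv(\tau)}{\theta-\tau}.
\]
Indeed, monotonicity of $\nabla f$ makes $\|\bv(\tau)\|$ nonincreasing. Hence $\|\bv\|\le\|\yv(0)-\xv(0)\|/\theta$ and $\xv(\theta)=\yv(\theta)$.

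Start at the origin. At stage $j=1,\dots,n$, steer from $2^{1-j}\eta\kv_{j-1}$ onto the ray trajectory above. The initial distance is at most $2^{1-j}C_0\eta$, so $\|\bv\|\le4C_0\eta$. Stage $n$ ends at $2^{-n}\eta\kv_n$, where $\|\nabla f\|\ge\eta\sqrt n$. Then steer onto the constant trajectory $0$ in unit time, with $\|\bv\|\le\eta$. We obtain a closed Lipschitz curve of period $P\le2$. It lies in $\{\|\xv\|\le4C_0\eta\}$ because $\ip\xv{\nabla f(\xv)}\ge\|\xv\|^2$.

Mollify this periodic curve in time, and add a circle of period $P$ in the last two coordinates. The result $\bar\xv$ is a smooth embedding. If the mollification width and the radius are small enough, then $\|\bar\bv\|\le5C_0\eta$, $\|\bar\xv\|\le5C_0\eta$ and $\max_\Gamma\|\nabla f\|\ge\eta\sqrt n/2$. With \eqref{eq:growth}, these bounds give all three claims.
\end{proof}

\begin{theorem}[Sharpness of the floor]\label{thm:lower}
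There is an absolute constant $c>0$ with the following property. For all $d,L,\mu,p,\sigma$ and every constant threshold $q>0$, there are an objective and an oracle $\nabla f(\xv;\xi_t)$, with i.i.d.\ $\xi_t$, satisfying Assumptions~\ref{as:smooth}--\ref{as:noise}, for which SGD-CN obeys
\[
\limsup_{t\to\infty}\|\nabla f(\xv_t)\|\ge cB_q\big(\min\{\sqrt{1+\log\kappa},e^{cd}\}\big)
\]
a.s. This holds for every initial point, every $\sigma_{CN}\ge0$ and all step sizes satisfying \eqref{eq:steps}.
\end{theorem}

\begin{proof}
Let $n$ be the largest positive integer with $2^n+1\le\kappa$ and $C_0(1+\log n)+2\le d$. Apply Lemma~\ref{lem:loop} with $V=B_q(\sqrt n)/200$. If no such integer exists, set $n=1$ and $f=\frac12\|\cdot\|^2$, and let $\bar\xv$ be a constant curve of norm $V$. Properties 1--3 hold in this case too. In both cases,
\[
\sqrt n\ge c'\min\{\sqrt{1+\log\kappa},\,e^{d/(2C_0)}\}
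\]
for an absolute $c'\in(0,1]$. Since $B_q(c'\Lambda)\ge c'B_q(\Lambda)$, it suffices to make every point of $\Gamma$ a limit point of the iterates. The prescribed $L$ and $\mu$ are obtained by replacing $f$ with $\theta^{-1}f(\theta\,\cdot)$ for a suitable $\theta>0$, which is equivalent to multiplying the step sizes by $\theta$.

\emph{The oracle.} Put $R=\max\{q,\sigma,3V\}$. By \eqref{eq:B}, each of $Vq^{p-1}$, $V\sigma^{p-1}$ and $V(3V)^{p-1}$ is at most $3\sqrt n\,\sigma^p/200$. Hence
\[
\|\bar\bv\|\le V/\sqrt n\le\sigma^p/(64R^{p-1}).
\]
Let $\Delta(\xv)=\dist(\xv,\Gamma)$, and let $\bar\xv(\tau(\xv))$ be a Borel choice of a nearest point of $\Gamma$. If $\Delta(\xv)\le2V$, use Lemma~\ref{lem:realize} with $\rv=\nabla f(\xv)$ and $\bv(\xv)=\bar\bv(\tau(\xv))$, sampling by means of a uniform variable $\xi_t$. Otherwise return the exact gradient and put $\bv(\xv)=0$. The mean clipped gradient is $\lambda(\xv)(\nabla f(\xv)-\bv(\xv))$, where $\lambda$ has a positive lower bound on each bounded set.

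\emph{Attraction.} Abbreviate $\bar\xv=\bar\xv(\tau(\xv))$. We claim that
\[
\ip{\xv-\bar\xv}{\nabla f(\xv)-\bv(\xv)}\ge\tfrac12\Delta(\xv)^2.
\]
If $\Delta\le2V$, this follows from strong convexity and $\xv-\bar\xv\perp\dot{\bar\xv}$. Otherwise the left side is at least $\Delta^2-V\Delta\ge\Delta^2/2$. Bounding $\Delta(\xv_{t+1})$ by the distance to the nearest point chosen for $\xv_t$, and using \eqref{eq:second}, we get
\[
\Eb_t\Delta(\xv_{t+1})^2\le(1-\alpha_t\lambda(\xv_t))\Delta(\xv_t)^2+O(\alpha_t^2).
\]
By Proposition~\ref{prop:rs}, $\Delta(\xv_t)$ converges and $\sum_t\alpha_t\lambda(\xv_t)\Delta(\xv_t)^2<\infty$. The iterates are therefore bounded, and $\Delta(\xv_t)\to0$ a.s. This finishes the case of a constant curve.

\emph{Circulation.} In a thin closed tube around the embedded curve, the phase $\tau$ is smooth and
\[
\ip{\nabla\tau(\xv)}{\bv(\xv)-\nabla f(\xv)}\ge\tfrac12,
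\]
because the left side equals $1$ on $\Gamma$. Almost surely, $\sum_t\|\xv_{t+1}-\xv_t\|^2<\infty$, so eventually each segment $[\xv_t,\xv_{t+1}]$ lies in the tube. Lift the phase along these segments to real numbers $\tau_t$. Taylor's formula gives
\begin{align*}
\tau_{t+1}-\tau_t\ge{}&\tfrac12\alpha_t\lambda(\xv_t)-\alpha_t\ip{\nabla\tau(\xv_t)}{\uv_t}\\
&-C\|\xv_{t+1}-\xv_t\|^2.
\end{align*}
With $\nabla\tau$ extended by zero outside the tube, the middle terms are the increments of an $L^2$-bounded martingale. Thus $\tau_t\to\infty$, while $\tau_{t+1}-\tau_t\to0$. Every point of $\Gamma$ is therefore a limit point.
\end{proof}

\begin{remark}
Sampling the loop of Lemma~\ref{lem:loop} at small time steps shows that Theorem~\ref{thm:det} is sharp in the same sense. The logarithm in \eqref{eq:log} and the exponential growth in \eqref{eq:dim} are both necessary.
\end{remark}

\subsection{Nonconvex Objectives}

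Without convexity, the last iterate has no finite floor. Part (i) below adapts the arguments of \cite{bt,ml}, and part (ii) shows that its condition is exact.

\begin{theorem}[Exact threshold condition]\label{thm:nonconvex}
Let $q_t$ be nondecreasing, let \eqref{eq:steps} hold, and consider any of the three methods.

(i) If $\sum_t\alpha_tq_t^{2-2p}<\infty$, then Assumptions~\ref{as:smooth} and~\ref{as:noise} imply $\nabla f(\xv_t)\to0$ a.s.

(ii) Otherwise, there are a coercive $f:\Rb\to\Rb$ and independent additive gradient noise, satisfying these two assumptions, such that
\begin{equation}\label{eq:diverge}
f(x_t)\to\infty,\qquad\limsup_t|f'(x_t)|=\infty
\end{equation}
with probability tending to one as $x_1\to\infty$. If $q_t=q$, then \eqref{eq:diverge} holds a.s.\ from every initial point, and the noise can be taken i.i.d.\ and bounded by any given $\sigma_g>q$.
\end{theorem}

\begin{proof}
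(i) The hypothesis forces $p>1$ and $q_t\to\infty$. We have
\[
\ip{\nabla f(\xv_t)}{\hv_t}\ge\tfrac12\lambda_t(\|\nabla f(\xv_t)\|^2-\|\bv_t\|^2).
\]
With $a_t=\alpha_t'\lambda_t$, smoothness and Lemma~\ref{lem:bias} give
\begin{align*}
\Eb_tf(\zv_{t+1})\le{}&f(\zv_t)-\tfrac12a_t\|\nabla f(\xv_t)\|^2\\
&+C(\alpha_tq_t^{2-2p}+\alpha_t^2q_t^2+\|\zv_t-\xv_t\|^2).
\end{align*}
By \eqref{eq:zx} and Proposition~\ref{prop:rs}, $f(\zv_t)$ converges and $\sum_ta_t\|\nabla f(\xv_t)\|^2<\infty$ a.s. The gradients are thus bounded. It follows that $\sum_ta_t=\infty$ and that $\cv_t\to0$ in Lemma~\ref{lem:reduce}. Consequently, $r_t=\|\nabla f(\yv_t)\|$ satisfies $\liminf_tr_t=0$ and $|r_{t+1}-r_t|=O(a_t)$. For fixed $\ell>0$, each late passage of $r_t$ from $\ell$ to $2\ell$ adds a fixed positive amount to the convergent series. There are only finitely many such passages, so $r_t\to0$.

(ii) Apply Lemma~\ref{lem:realize} with $\rv=0$ and $R=\max\{q_t,\sigma\}$. It gives independent centered $\xi_t$ with $\Eb|\xi_t|^p\le\sigma^p$ and
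\[
\Eb\clip_{q_t}(\xi_t)\le-2\eta_t,\qquad\eta_t=c_1q_t^{1-p},
\]
where $c_1>0$ does not depend on $t$. Let $g_t=f'(x_t)+\xi_t$. Scalar clipping is nondecreasing and $1$-Lipschitz, so $h_t\le-\eta_t$ whenever $f'(x_t)\le\eta_t$.

Put $\chi_t=\sum_{i<t}\alpha_i'\eta_i$, which tends to infinity. Let $\eta(x)=\eta_t$ on $[\chi_t,\chi_{t+1})$ and $\eta(x)=\eta_1$ for $x<0$. This function is nonincreasing, and $\int_0^\infty\eta=\sum_t\alpha_t'\eta_t^2=\infty$. To define $f'$, start with the Lipschitz function $x\mapsto\int_x^{x+1}\eta$. Lower it to a negative constant near $-\infty$, and subtract triangular dips of unit slope and depths $1,2,\dots$ on the positive axis. If the dips are far enough apart, then $f$ is coercive. Moreover, $f'\le\eta$ everywhere.

By Doob's inequality and \eqref{eq:zx}, the variable
\[
W=\sup_t\Big|\sum_{i<t}\alpha_i'u_i\Big|+\sup_t|z_t-x_t|
\]
has a second moment bounded independently of $x_1$. On $\{W\le x_1\}$, induction gives $x_t\ge x_1+\chi_t-W\ge\chi_t$ for all $t$, since $x_i\ge\chi_i$ implies $h_i\le-\eta_i$. Thus $x_t\to\infty$ with increments tending to zero. The iterates traverse every late dip, which proves \eqref{eq:diverge}.

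If $q_t=q$, then $\eta$ is constant and $h_t\le-\eta$ always holds. Hence $x_t\to\infty$ a.s.\ from every initial point. Here we may use any centered noise with negative clipped mean, such as $\xi_t=\sigma_g$ with a small probability $\pi$ and $\xi_t=-\pi\sigma_g/(1-\pi)$ otherwise.
\end{proof}

In particular, the condition in \cite{ml} that $q$ exceed the noise bound $\sigma_g$ cannot be relaxed to any $q<\sigma_g$, even if one only asks for bounded gradients.

\section{Conclusion}

We determined the almost sure last-iterate behaviour of clipped stochastic gradient methods when uniformly bounded noise is replaced by a moment bound. On convex problems, passing from the best iterate to the last one multiplies the noise moment in the error floor by $\min\{\sqrt{1+\log\kappa},e^{\Theta(d)}\}$. On nonconvex problems the floor is infinite, and $\sum_t\alpha_tq_t^{2-2p}<\infty$ is the exact condition for convergence under \eqref{eq:steps}. Our bounds do not identify the base of the exponential in $d$. The convex lower bound uses state-dependent noise, so a smaller floor may hold when every sample gradient comes from a smooth convex loss. That lower bound and the finite-time estimate are proved for $\beta=0$, and their extension to momentum is left open.

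\end{document}
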